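# The exact cost of a common grid in functional principal component analysis: the case of smooth eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ curves are observed with noise on a common regular grid of $p$ points. The known minimax rate for their principal components, $n^{-1}+p^{-2\alpha}$, involves the Hölder exponent $\alpha$ of the covariance kernel. Models are, however, often specified through a Karhunen–Loève expansion, with eigenvalues of order $j^{-(\gamma+1)}$ and eigenfunctions whose supremum and Hölder norms grow polynomially in $j$. We determine the minimax rates for a fixed eigenfunction and a fixed eigenvalue over these classes, up to constants and for all values of the exponents. There is a sharp threshold for consistency. Above it, the grid term has three polynomial regimes, with logarithmic factors on two critical boundaries. An interpolation estimator attains the rates without knowing the noise level. We also find the sharp Hölder exponent of the kernel, and show that it gives a polynomially suboptimal rate whenever the kernel is rougher than the eigenfunctions. In the infinitely smooth model of Bourarach, Picard, Rivoirard and Roche, where $\|\psi_j\|_\infty\lesssim j^\varsigma$, the grid term improves from $p^{-2(\gamma-2\varsigma)}$ to $p^{-2(\gamma+1)+o(1)}$, and this exponent is optimal.

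## 1 Introduction

Functional Principal Component Analysis (FPCA) summarizes a sample of random curves by the leading eigenelements $(\lambda_j,\psi_j)$ of their covariance operator [HE15]. In practice, each of the $n$ curves is recorded with noise at $p$ points. When these points are common to all curves, part of the covariance is never observed, and an error remains however large $n$ is.

For the mean function, this error was identified in [CY11]. For FPCA it has mostly been described through the Hölder exponent $\alpha$ of the covariance kernel. The rate $n^{-1}+p^{-2\alpha}$ for eigenfunctions was obtained in [BPRR25] for rough kernels, and by Bourarach, Picard, Rivoirard and Roche [BPRR26] for every $\alpha>0$. Holzmann and Wilk [HW26] proved that the same rate governs eigenvalues, and also treated the supremum norm. Their upper bounds build on [BH24] and require smoothness only away from the diagonal.

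Another line of work places its assumptions on the eigenelements. Amini and Wainwright [AW12] obtain minimax rates on a common grid for finitely many smooth components. The papers [ZWY25] and [YY26] allow infinitely many components, whose regularity deteriorates polynomially with the index. They draw the observation points independently for each curve, so that no grid error remains as $n\to\infty$.

Theorem 5 of [BPRR26] connects the two viewpoints. It assumes that
$$\lambda_j\le c\,j^{-(\gamma+1)},\qquad \|\psi_j^{(k)}\|_\infty\le M_k\,j^{k+\varsigma}\qquad(j\ge1,\ k\ge0),\tag{1}$$
and concludes that the kernel has Hölder exponent $\gamma-2\varsigma$, with an arbitrarily small loss at integers. The resulting grid term is $p^{-2(\gamma-2\varsigma)}$. Yet the simulations of [BPRR26] from this model converge much faster, and a different process is used there to display the worst case. We therefore ask: *what is the worst case within the Karhunen–Loève model itself?*

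We answer this for eigenfunctions of any finite smoothness $r>0$, with $\|\psi_j\|_\infty\lesssim j^\varsigma$ and $r$-Hölder seminorm $\lesssim j^{\kappa r+\varsigma}$. Our contributions are the following.

1. We find the necessary and sufficient condition on $(\gamma,\varsigma,\kappa,r)$ for minimax consistency.

2. Under this condition we prove lower bounds of order $n^{-1}+p^{-2\beta}$, where
$$\beta=\min\Big\{r,\ \frac{2r(\gamma+1)}{2\kappa r+2\varsigma+1},\ \frac{\gamma-2\varsigma}{\kappa-2\varsigma-1}\Big\}\tag{2}$$
and the third term is present only if $\kappa>2\varsigma+1$. We also obtain the logarithmic factors in the critical cases.

3. We construct an estimator that matches these bounds in every case.

4. We compute the sharp Hölder exponent of the kernel. Under (1), the loss $2\varsigma$ disappears, and $\beta$ exceeds the corrected exponent by one.

The bound on sums $\sum_j\psi_j(t)^2$ behind our upper bounds follows a classical argument for spectral functions [Agm65]. The lower bounds use aliased trigonometric functions, as in [BPRR26]. The new step is to hide one aliased function among many eigenfunctions while preserving all the eigengaps. It combines an orthogonal change of basis in the spirit of Olevskii [Ole75], the secular equation of a rank-one update [Gol73], and Rudin–Shapiro signs [Rud59].

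**Outline of the paper.** Section 2 defines the classes. Section 3 states the lower bounds and Section 4 the upper bounds. Section 5 treats kernel regularity and examples. Proofs are in Appendix A.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb L^2([0,1])$, and set $(f\otimes g)h=\langle h,g\rangle f$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\mathcal L}$ and $\|\cdot\|_{\rm HS}$. Eigenfunctions are compared through $d(f,g)=\min(\|f-g\|,\|f+g\|)$. For $r>0$ and $m=\lceil r\rceil-1$,
$$|f|_r=\sup_{s\ne t}\frac{|f^{(m)}(s)-f^{(m)}(t)|}{|s-t|^{r-m}}.$$
The letter $J$ always denotes an element of $\{1,2,4,\dots\}$. The constants $c,C,p_0>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on the class and on the target index $\ell$. In upper bounds they may also depend on the noise level. They never depend on $n$, $p$ or $J$.

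## 2 Model and regularity classes

With $t_k=(k-1)/p$, we observe
$$Y_i(t_k)=X_i(t_k)+\varepsilon_{i,k},\qquad 1\le i\le n,\quad 1\le k\le p.$$
The $X_i$ are independent copies of a centered Gaussian process with continuous covariance kernel $K$ and covariance operator $\Gamma$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the $X_i$. The variance $\sigma^2\ge0$ is unknown. We identify the law of the process with $\Gamma$. As in [BPRR26], the class $\mathcal P(\alpha,L)$ is defined by $\sup_t|K(\cdot,t)|_\alpha\le L$.

Fix $\gamma>0$, $\varsigma\ge0$, $\kappa\ge1$ and $r>0$, and put $a=\gamma+1$. The class $\mathcal K=\mathcal K(M)$ consists of the operators $\Gamma$ having an orthonormal basis of eigenfunctions such that, for all $j\ge1$,
$$\lambda_j\le Mj^{-a},\qquad \lambda_j-\lambda_{j+1}\ge M^{-1}j^{-a-1},\tag{3}$$
$$\|\psi_j\|_\infty\le Mj^{\varsigma},\qquad |\psi_j|_r\le Mj^{\kappa r+\varsigma}.\tag{4}$$
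Condition (3) is the usual polynomial regime [HH07, BPRR26]. The eigenfunction assumption of [ZWY25] implies (4) with $r=2$ and $\varsigma=0$. Condition (1) implies (4) with $\kappa=1$, for every integer $r$.

We shall use the exponents
$$\nu=2\varsigma+1,\qquad \chi=2\kappa r+\nu,\qquad \rho=\frac{\chi}{2r+1},\qquad \tau=\min(\rho,\nu),\qquad \omega=\max(\rho,\kappa).$$
Since $\rho$ is a weighted mean of $\kappa$ and $\nu$, we have $1\le\tau\le\rho\le\omega$ and $\chi=2r\omega+\tau$.

For a fixed $\ell\ge1$, the minimax risks are
$$\mathcal R^\psi_{n,p}=\inf_{\widehat\psi}\sup_{\Gamma\in\mathcal K}\mathbb E\,d(\widehat\psi,\psi_\ell)^2,\qquad \mathcal R^\lambda_{n,p}=\inf_{\widehat\lambda}\sup_{\Gamma\in\mathcal K}\mathbb E\Big(\frac{\widehat\lambda-\lambda_\ell}{\lambda_\ell}\Big)^2 .$$

## 3 Minimax lower bounds

In this section $M\ge M_*$, where $M_*$ depends only on $(\gamma,\varsigma,\kappa,r)$. The results hold even if $\sigma$ is known.

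### 3.1 Inconsistency result

**Theorem 1 (Inconsistency).** *If $a\le\tau$, then $\mathcal R^\psi_{n,p}\ge c$ and $\mathcal R^\lambda_{n,p}\ge c$ for all $n\ge1$ and $p\ge p_0$.*

Unlike in Theorem 1 of [BPRR26], the target eigenvalue here is uniformly separated from its neighbours. The obstruction comes entirely from components of high index.

### 3.2 Lower bound for the estimation of eigenfunctions

When $a>\tau$, define
$$T_p=\begin{cases}p^{-2ra/\chi}&\text{if }a>\rho,\\ p^{-2r/(2r+1)}\log p&\text{if }a=\rho,\\ p^{-(a-\nu)/(\kappa-\nu)}&\text{if }a<\rho,\end{cases}\qquad\qquad \Lambda_p=\begin{cases}\log p&\text{if }2a=\chi,\\ 1&\text{otherwise.}\end{cases}$$
The last two cases of $T_p$ can occur only when $\kappa>\nu$.

**Theorem 2 (Eigenfunctions).** *If $a>\tau$, then for all $n\ge1$ and $p\ge p_0$,*
$$\mathcal R^\psi_{n,p}\ge c\big(n^{-1}+\Lambda_p\,p^{-2r}+T_p^2\big).$$

Outside the critical cases, this is the rate $n^{-1}+p^{-2\beta}$ of (2). The term $p^{-2r}$ is the cost of interpolating $\psi_\ell$. The term $T_p$ measures the variance of high-index components that looks, on the grid, like variance of low-index components. It is governed by the index
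$$J_p=p^{2r/\chi}.$$

Take for instance $\kappa=1$ and $\varsigma=0$. Every eigenfunction of index $j\ll p$ is then well resolved by the grid. By analogy with the aliasing of a stationary process [Ste99], one might expect $T_p\asymp\lambda_p$. However, a unit vector in the span of only $J_p=p^{2r/(2r+1)}$ such eigenfunctions can oscillate at the grid frequency, and in fact $T_p\asymp J_p^{-a}$. In the regime $a<\rho$, the least favourable unit vector instead has narrow peaks at the grid points.

### 3.3 Lower bound for the estimation of eigenvalues

**Theorem 3 (Eigenvalues).** *If $a>\tau$, then for all $n\ge1$ and $p\ge p_0$,*
$$\mathcal R^\lambda_{n,p}\ge c\big(n^{-1}+p^{-2r}+T_p^2\big).$$

## 4 Estimation by interpolation and minimax upper bounds

### 4.1 The estimator

Fix an integer $k_0\ge r$. For $y\in\mathbb R^p$, define $I_py$ on $[t_k,t_k+1/p)$ as the polynomial of degree less than $k_0$ that interpolates $y$ at $k_0$ consecutive grid points, starting from the index $\min(k,p-k_0+1)$. Write $Sf=(f(t_k))_{k\le p}$.

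The Lagrange basis polynomials are uniformly bounded on these intervals, and each coordinate of $y$ is used at most $2k_0$ times. Together with Taylor's formula, this gives
$$\|I_py\|^2\le Cp^{-1}\|y\|_{\ell_2}^2,\qquad \|I_pSf-f\|\le Cp^{-r}|f|_r.\tag{5}$$

Let $\mathbf Y_i=(Y_i(t_k))_{k\le p}$, and set
$$\widehat G=\frac1n\sum_{i=1}^n\mathbf Y_i\mathbf Y_i^\top,\qquad \widehat\sigma^2=\lambda_{\min}(\widehat G),\qquad \widehat\Gamma=I_p\big(\widehat G-\widehat\sigma^2\,{\rm Id}\big)I_p^*.$$
The operator $\widehat\Gamma$ is positive semi-definite. We denote its $\ell$-th eigenpair by $(\widehat\lambda_\ell,\widehat\psi_\ell)$. The construction uses only an upper bound on $r$.

### 4.2 Minimax upper bounds

**Theorem 4 (Upper bounds).** *If $a>\tau$, then for all $n\ge1$, $p\ge p_0$ and $\Gamma\in\mathcal K$,*
$$\mathbb E\|\widehat\Gamma-\Gamma\|_{\mathcal L}^2+\mathbb E\,d(\widehat\psi_\ell,\psi_\ell)^2\le C\big(n^{-1}+\Lambda_p\,p^{-2r}+T_p^2\big),$$
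$$\mathbb E\Big(\frac{\widehat\lambda_\ell-\lambda_\ell}{\lambda_\ell}\Big)^2\le C\big(n^{-1}+p^{-2r}+T_p^2\big).$$

Theorems 2 and 3 are therefore sharp, and consistency holds if and only if $a>\tau$. Outside the critical cases, the parametric rate is reached exactly when $p\gtrsim n^{1/(2\beta)}$.

The proof uses only the eigengaps adjacent to $\lambda_\ell$. Gaussianity serves only to bound $\sup_t\mathbb EX(t)^4$.

## 5 Kernel regularity and examples

### 5.1 The sharp Hölder exponent

**Theorem 5 (Regularity of the kernel).** *Let $a>\tau$ and $\alpha^*=(a-\tau)/\omega$.*

1. *If $0<\alpha<\alpha^*$ and $\alpha\le r$, then $\mathcal K\subset\mathcal P(\alpha,L)$ for some $L$. This also holds for $\alpha=\alpha^*$ if $\alpha^*<r$ and $\alpha^*$ is not an integer. The gap condition in (3) is not needed.*
2. *If $\alpha>\alpha^*$ and $M\ge M_*$, then $\mathcal K\not\subset\mathcal P(\alpha,L)$ for every $L$. The Hölder bound already fails on any neighbourhood of the off-diagonal point $(1/3,2/3)$.*

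Suppose that $\alpha^*<r$. The second term of (2) equals $2r(\alpha^*\omega+\tau)/(2r\omega+\tau)$. The third, when present, equals $\kappa\alpha^*/(\kappa-\nu)$. Both exceed $\alpha^*$, so that $\beta>\alpha^*$. Embedding $\mathcal K$ in a Hölder class thus loses a power of $p$. By the second assertion, this remains true for the off-diagonal classes of [BH24, HW26].

The following examples have the Brownian decay $\lambda_j\asymp j^{-2}$.

| $(r,\kappa,\varsigma)$ | $p^{-2\alpha^*}$ | Grid term of $\mathcal R^\psi_{n,p}$ |
|---|---|---|
| $(3/2,1,0)$ | $p^{-2}$ | $p^{-3}\log p$ |
| $(2,1,0)$ | $p^{-2}$ | $p^{-16/5}$ |
| $(2,1,1/2)$ | $p^{-4/3}$ | $p^{-8/3}$ |
| $(2,3,0)$ | $p^{-2/3}$ | $p^{-1}$ |

### 5.2 Infinitely smooth eigenfunctions

We return to Condition (1). It covers Brownian motion, the Brownian bridge and the Fourier model of [BPRR26].

**Corollary 6.** *Let $\gamma>0$ and $\varsigma\ge0$ be arbitrary.*

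1. *Under (1), $K$ is $\alpha$-Hölder on $[0,1]^2$ for every $\alpha<\gamma$.*
2. *Consider the class defined by (3) and the derivative bounds of (1). For every $\epsilon>0$ and all large $p$, both minimax risks are at most $C_\epsilon(n^{-1}+p^{-2(\gamma+1)+\epsilon})$.*
3. *There is $C_*=C_*(\gamma)$ such that, if $M\ge C_*$ and $M_k\ge C_*^{k+1}$ for all $k$, both risks are at least $c(n^{-1}+p^{-2(\gamma+1)})$ for $p\ge p_0$.*

The exponent $\varsigma$ therefore has no polynomial effect in this model. This includes the range $\gamma\le2\varsigma$, which Theorem 5 of [BPRR26] does not cover.

## Conclusion and perspectives

In a Karhunen–Loève model, the cost of a common grid is determined by how well the grid samples the spans of blocks of eigenfunctions. Neither the smoothness of the target nor that of the kernel determines it alone.

Our rates are exact for finite $r$, a fixed index $\ell$ and the regular grid. For infinitely smooth eigenfunctions we obtain the exponent, but not a possible subpolynomial factor depending on $(M_k)$. We have not optimized the dependence on $\ell$, and the lower bounds do not cover irregular grids.

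## Appendix A. Proofs

Lemmas 1–5 are stated in Section A.5. We take $p_0$ large enough that $\ell+1\le J_p\le p/2$, which is possible because $0<2r/\chi<1$.

For the lower bounds, let $e_j(t)=\sqrt2\sin(\pi jt)$ and $V_m={\rm span}(e_1,\dots,e_m)$. The $e_j$ form an orthonormal basis, and
$$Se_{2pm+j}=Se_j\qquad(m\ge0,\ j\ge1).\tag{6}$$
For $f\in V_m$, the Cauchy–Schwarz and Bernstein inequalities give
$$\|f\|_\infty\le\sqrt{2m}\,\|f\|,\qquad\|f^{(k)}\|_\infty\le(\pi m)^k\|f\|_\infty,\qquad|f|_r\le2(\pi m)^r\|f\|_\infty.\tag{7}$$

Let $\mu_j=j^{-a}$ when $j$ is a power of two, and interpolate linearly in between. Then $j^{-a}\le\mu_j\le2^aj^{-a}$, and
$$\mu_j-\mu_{j+1}=\Delta_J:=(1-2^{-a})J^{-a-1}\ge\tfrac12j^{-a-1}\qquad(J\le j<2J).$$
Our reference operator is $\Gamma_0=\sum_j\mu_j\,e_j\otimes e_j$.

### A.1 Proof of Theorem 1

Let $J\ge2$ and $B_J=\{J+1,\dots,2J-1\}$. Let $H$ be a set of $q\ge1$ integers with largest element $N$. We call $(J,H)$ *admissible* if
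$$\min H\ge\max(2J,N/2),\qquad q\le2J^\nu,\qquad qN^{2r}\le2\cdot24^{2r}J^\chi.\tag{8}$$
To such a pair we associate the unit vector $h=q^{-1/2}\sum_{j\in H}e_j$.

**Proposition 1 (Hiding a rough function).** *Consider finitely many admissible pairs $(J_i,H_i)$ such that all the sets $B_{J_i}$ and $H_i$ are pairwise disjoint. There is an operator $\Gamma_1$, with eigenvalues $(\mu_j)$, such that*
$$\Gamma_1+\sum_i\delta_i\,h_i\otimes h_i\in\mathcal K(M')\qquad\text{whenever }0\le\delta_i\le J_i^{-a}/48.$$
*Here $M'$ depends only on $(\gamma,\varsigma,\kappa,r)$. For $j\le\min_iJ_i$, the $j$-th eigenpair of each of these operators is $(\mu_j,e_j)$.*

*Proof.* The construction for one pair involves only the coordinates in $B_J\cup H$. It therefore suffices to treat one pair.

**Step 1: a rank-one update inside the block.** Put $w_k=\min(k-J,2J-k)/J$ for $k\in B_J$, and $w_k=0$ otherwise. Then $w_k\le1/2$, $|w_{k+1}-w_k|\le1/J$ and $\sum_kw_k=J/4$. With the signs $\zeta_k$ of Lemma 3, define the unit vector
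$$u=2J^{-1/2}\sum_k\sqrt{w_k}\,\zeta_ke_k.$$
Since $(\sqrt{w_k})$ is unimodal and bounded by one, Lemma 3 gives $\|u\|_\infty\le C$.

We diagonalize $\Gamma_0+\delta\,u\otimes u$ for $\delta>0$. Write $\delta=\eta\Delta_JJ/4$, so that $\eta\le1/6$. For $m\in B_J$ and $0<y\le1/2$, direct substitution shows that
$$x=\sum_k\frac{\sqrt{w_k}}{k-m+y}\,\zeta_ke_k$$
is an eigenvector with eigenvalue $\mu_m+\Delta_Jy$, provided that
$$\eta\sum_k\frac{w_k}{k-m+y}=1.\tag{9}$$
The terms with $k\ne m$ in this sum add up to
$$F_m(y)=\sum_{1\le i<J}\Big(\frac{w_{m+i}-w_{m-i}}{i+y}-\frac{2y\,w_{m-i}}{i^2-y^2}\Big).$$
On $[0,1/2]$ we have $|F_m|\le2+\frac12\sum_{i\ge1}(i^2-\frac14)^{-1}=3$.

Equation (9) reads $y=\eta w_m/(1-\eta F_m(y))$. The right-hand side maps $[0,1/2]$ continuously into $(0,2\eta w_m]$. Hence there is a solution with
$$0<y_m\le2\eta w_m\le1/6.$$
The $J-1$ numbers $\mu_m+\Delta_Jy_m$ are distinct, so they are all the eigenvalues of the block. The ordering of the whole spectrum is preserved, and each gap keeps at least $5/6$ of its size. Thus (3) holds.

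**Step 2: the new eigenvectors are bounded.** The unit eigenvector $v_m$ is obtained by normalizing
$$\frac{y_m}{\sqrt{w_m}}\,x=\zeta_me_m+\frac{y_m}{\sqrt{w_m}}\sum_{k\ne m}\frac{\sqrt{w_k}}{k-m+y_m}\,\zeta_ke_k .$$
This vector has norm at least one, and $y_m/\sqrt{w_m}\le2\eta$.

Split the last sum into the ranges $2^i\le\pm(k-m)<2^{i+1}$, $i\ge0$. On such a range, $(k-m+y_m)^{-1}$ is monotone and bounded in absolute value by $2^{1-i}$. The coefficients $\sqrt{w_k}/(k-m+y_m)$ therefore have maximum and total variation $O(2^{-i})$. By Lemma 3, the range contributes $O(2^{-i/2})$ in supremum norm. Summing over $i$, and using (9) for the inner product, we obtain
$$\|v_m\|_\infty\le C,\qquad|\langle v_m,u\rangle|\le4J^{-1/2}.\tag{10}$$
For $\delta=0$, these bounds hold with $v_m=e_m$.

**Step 3: exchanging $u$ and $h$.** The reflection $R={\rm Id}-(u-h)\otimes(u-h)$ exchanges the orthonormal vectors $u$ and $h$. Set $\Gamma_1=R\Gamma_0R$. Then
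$$\Gamma_1+\delta\,h\otimes h=R(\Gamma_0+\delta\,u\otimes u)R.$$
This operator has the eigenvalues found in Step 1. Its eigenfunctions are
$$\psi_m=v_m+\langle v_m,u\rangle(h-u)\quad(m\in B_J),\qquad \psi_j=e_j+q^{-1/2}(u-h)\quad(j\in H),$$
and $\psi_j=e_j$ otherwise.

We have $\|h\|_\infty\le\sqrt{2q}$. For $m\in B_J$, the bounds (7), (8) and (10) give
$$\|\psi_m\|_\infty\le C\big(1+\sqrt{q/J}\big)\le CJ^\varsigma,\qquad|\psi_m|_r\le C\big(J^r+\sqrt{q/J}\,N^r\big)\le CJ^{\kappa r+\varsigma}.$$
For $j\in H$, the function $\psi_j$ is bounded by a constant and lies in $V_{2j}$. Hence (4) holds for all indices. Finally, the kernel is continuous, because it differs from that of $\Gamma_0$ by a trigonometric polynomial. ∎

We now choose $h$ so that it is aliased with a low-frequency function. Define
$$D_p(J)=\begin{cases}(J/J_p)^\chi&\text{if }J\le J_p,\\ \min\{(J/J_p)^\rho,\ J^\nu\}&\text{if }J>J_p.\end{cases}$$
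For $J>J_p$, let $Q_J\ge1$ be the largest power of two not exceeding $D_p(J)$. Put
$$H_J=\{2pm+\ell,\ 2pm+\ell+1:\ Q_J\le m<2Q_J\}\subset(2pQ_J,\,4pQ_J).$$
Let $g=(e_\ell+e_{\ell+1})/\sqrt2$ and $b_0=(\ell+1)^{-a-r-2}/8$.

**Proposition 2 (Aliasing bound).** *Let $\mathcal J$ be a finite set of powers of two larger than $J_p$. If the sets $B_J$ and $H_J$, $J\in\mathcal J$, are pairwise disjoint, then both minimax risks are at least*
$$c\,\min\Big(1,\ \sum_{J\in\mathcal J}J^{-a}D_p(J)\Big)^2.$$

*Proof.* Each pair $(J,H_J)$ is admissible. Indeed, $D_p(J)\ge J/J_p$ gives $2pQ_J\ge pJ/J_p\ge2J$. Also $q=2Q_J\le2J^\nu$, and
$$qN^{2r}\le2\cdot4^{2r}p^{2r}Q_J^{2r+1}\le2\cdot4^{2r}J^\chi.$$
By (6), the associated function satisfies $Sh_J=\sqrt{Q_J}\,Sg$.

Let $b=\min\big(b_0,\frac1{48}\sum_{J\in\mathcal J}J^{-a}Q_J\big)$. Choose $\delta_J\in[0,J^{-a}/48]$ with $\sum_J\delta_JQ_J=b$. The kernels of
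$$\Gamma_1+\sum_{J\in\mathcal J}\delta_J\,h_J\otimes h_J\qquad\text{and}\qquad\Gamma_1+b\,g\otimes g$$
coincide on the grid, so the observations have the same law under both.

Both operators belong to $\mathcal K$, by Proposition 1 and Lemma 4. The $\ell$-th eigenpair of the first is $(\mu_\ell,e_\ell)$. By Lemma 4, that of the second differs from it by at least $b/2$ in eigenvalue and $b/4$ in eigenfunction. Lemma 5(ii) and $Q_J\ge D_p(J)/2$ conclude the proof. ∎

To prove Theorem 1, suppose that $a\le\tau$. Then $J^{-a}D_p(J)\ge J_p^{-\rho}$ for every $J>J_p$. Choose the elements of $\mathcal J$ successively, each one larger than all elements of the preceding set $H_J$. Once $|\mathcal J|\ge J_p^\rho$, the sum in Proposition 2 is at least one. ∎

### A.2 Proofs of Theorems 2 and 3

It suffices to obtain each term separately.

**The term $n^{-1}$.** Compare $\Gamma_0$ with $\Gamma_0+b\,g\otimes g$, where $b=b_0/\sqrt n$. In the basis $(e_j)$, only the law of the coordinates $\ell$ and $\ell+1$ changes, and these are independent of the others. Put $x=b\langle g,\Gamma_0^{-1}g\rangle\le b/\mu_{\ell+1}\le n^{-1/2}$. The Kullback–Leibler divergence between the laws of the observations is at most
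$$\tfrac n2\big(x-\log(1+x)\big)\le\tfrac14.$$
Lemmas 4 and 5(ii) give the bound $c/n$ for both risks.

**The term $p^{-2r}$.** Let $\theta=p^{-r}$ and $j=2p+\ell$. In $\Gamma_0$, replace $e_\ell$, $e_j$ and $\mu_\ell$ respectively by
$$\psi_\ell=\cos\theta\,e_\ell+\sin\theta\,e_j,\qquad\psi_j=\cos\theta\,e_j-\sin\theta\,e_\ell,\qquad\lambda_\ell=\frac{\mu_\ell+\mu_j\sin2\theta}{1+\sin2\theta}.$$
Then $d(\psi_\ell,e_\ell)\asymp\mu_\ell-\lambda_\ell\asymp p^{-r}$. By (7), the new operator is in $\mathcal K$ for $p\ge p_0$. By (6), it has the same covariance on the grid as $\Gamma_0$, because
$$\lambda_\ell(1+\sin2\theta)+\mu_j(1-\sin2\theta)=\mu_\ell+\mu_j.$$
Lemma 5(ii) gives the bound $cp^{-2r}$ for both risks.

**The term $T_p^2$.** We first check that
$$\sum_{J>J_p}J^{-a}D_p(J)\asymp T_p\gtrsim J_p^{-a}.\tag{11}$$
The first term of the sum is at least $(2J_p)^{-a}$. If $a>\rho$, the terms are bounded by the geometric sequence $J_p^{-a}(J/J_p)^{\rho-a}$, which proves (11).

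If $\tau<a\le\rho$, then $\tau=\nu<\kappa$. The two expressions in the minimum defining $D_p$ cross at $J_p'=p^{1/(\kappa-\nu)}$, and $J_p'/J_p$ is a positive power of $p$. The terms equal $J_p^{-a}(J/J_p)^{\rho-a}$ up to $J_p'$, and $J^{\nu-a}$ afterwards. Their sum is of order $(J_p')^{\nu-a}$ if $a<\rho$, and $J_p^{-a}\log p$ if $a=\rho$. This proves (11).

When $a\ne\rho$, a single term is of order $T_p$, and we apply Proposition 2 to it.

When $a=\rho$, let $\mathcal J$ consist of all $J\in(J_p,\min(J_p',p)]$. On this range $D_p(2J)\ge2D_p(J)$. The $Q_J$ are thus distinct powers of two, and the sets $H_J$ are disjoint. They lie above $2p$, whereas the sets $B_J$ lie below $2p$. Proposition 2 applies, with at least $c\log p$ terms equal to $J_p^{-a}$. This completes the proof of Theorem 3.

**The factor $\Lambda_p$.** Suppose that $2a=\chi$, that is, $\kappa r+\varsigma=a-\frac12$. Set
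$$m=\lfloor p^{r/(4a+2r+4)}\rfloor,\qquad z=p^{-r}\sum_{\ell<j\le m}j^{a-1/2}e_j,\qquad\theta=\|z\|,\qquad h=e_{2p+\ell}.$$
Since $\theta\le p^{-r}m^a$, we have
$$\theta\,m^{a+r+2}\le p^{-r/2}.\tag{12}$$
In particular, $\|z\|_\infty\le1$ for large $p$. With $c_\theta=(1-\sqrt{1-\theta^2})/\theta^2\le1$, the operator
$$R={\rm Id}+h\otimes z-z\otimes h-c_\theta(z\otimes z+\theta^2h\otimes h)$$
is a rotation in the plane spanned by $z$ and $h$.

The operator $\Gamma'=R\Gamma_0R^*$ has eigenvalues $(\mu_j)$. Its only modified eigenfunctions are
$$Re_j=e_j+p^{-r}j^{a-1/2}(h-c_\theta z)\quad(\ell<j\le m),\qquad Rh=\sqrt{1-\theta^2}\,h-z.$$
They satisfy (4), by (7). Hence $\Gamma'\in\mathcal K$ and $\psi_\ell(\Gamma')=e_\ell$.

Put $y=(\Gamma_0-\mu_{2p+\ell})z$. Expanding $R$ gives, in operator norm,
$$\Gamma'-\Gamma_0=h\otimes y+y\otimes h+O(\theta^2).$$
The range of this difference lies in $V_m\oplus\mathbb Rh$. Let $F$ be the identity on $V_m$, map $h$ to $e_\ell$, and vanish on the orthogonal complement of $V_m\oplus\mathbb Rh$. Then $\|F\|_{\mathcal L}=\sqrt2$, and
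$$W:=F(\Gamma'-\Gamma_0)F^*=e_\ell\otimes y+y\otimes e_\ell+O(\theta^2).$$
By (6), the kernels of $\Gamma_0+W$ and $\Gamma'$ coincide on the grid. Since $\|W\|_{\mathcal L}\le C\theta$, Lemma 4 and (12) give $\Gamma_0+W\in\mathcal K$ for large $p$.

As $y\perp e_\ell$, Lemma 4 also gives
$$d\big(\psi_\ell(\Gamma_0+W),e_\ell\big)\ge\tfrac12\|y\|-C\theta^2.$$
For large $p$ we have $\mu_{2p+\ell}\le\mu_m/2$, so that
$$\|y\|^2\ge\tfrac14p^{-2r}\sum_{\ell<j\le m}j^{-1}\ge c\,p^{-2r}\log p.$$
Moreover $\theta^2\le p^{-r}$ by (12). Lemma 5(ii) completes the proof of Theorem 2. ∎

### A.3 Proof of Theorem 4

Let $\mathbf K=(K(t_k,t_{k'}))_{k,k'}$ and $G=\mathbf K+\sigma^2{\rm Id}$. By Mercer's theorem,
$$\widetilde\Gamma:=I_p\mathbf KI_p^*=\sum_j\lambda_j\,(I_pS\psi_j)\otimes(I_pS\psi_j).$$

**Discretization error.** Let $\Pi_J$ be the orthogonal projector onto $E_J={\rm span}(\psi_j:J\le j<2J)$. Put $\Gamma_{[J]}=\Gamma\Pi_J$ and $U_J=(I_pS-{\rm Id})\Pi_J$. Then $\|\Gamma_{[J]}\|_{\mathcal L}\le MJ^{-a}$, and Lemma 2 gives $\|U_J\|_{\mathcal L}^2\le CD_p(J)$. We write
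$$\widetilde\Gamma-\Gamma=A+A^*+B,\qquad A=\sum_JU_J\Gamma_{[J]},\qquad B=\sum_JU_J\Gamma_{[J]}U_J^*.$$
By (11),
$$\|B\|_{\mathcal L}\lesssim p^{-2r}\sum_{J\le J_p}J^{\chi-a}+T_p\lesssim p^{-2r}\log p+J_p^{-a}+T_p\lesssim p^{-r}+T_p.\tag{13}$$

Next, $\|Af\|\le M\sum_JJ^{-a}\|U_J\|_{\mathcal L}\|\Pi_Jf\|$. We apply the Cauchy–Schwarz inequality, and use $D_p(J)\le D_p(J)^2$ for $J>J_p$. This gives
$$\|A\|_{\mathcal L}^2\lesssim\sum_JJ^{-2a}D_p(J)\lesssim p^{-2r}\sum_{J\le J_p}J^{\chi-2a}+T_p^2\lesssim\Lambda_p\,p^{-2r}+T_p^2.\tag{14}$$

**Sampling error and noise level.** By Lemma 2, $\sup_tK(t,t)\le C\sum_JJ^{\tau-a}\le C$. Hence
$$\mathbb E\|\widehat G-G\|_{\rm HS}^2\le\frac{p^2}n\max_k\mathbb EY_1(t_k)^4\le\frac{Cp^2}n.$$
Weyl's inequality gives $|\widehat\sigma^2-\sigma^2|\le\|\widehat G-G\|_{\mathcal L}+\lambda_{\min}(\mathbf K)$.

The blocks with $J\le J_p$ contain fewer than $2J_p\le p$ indices in total. Some unit vector $x\in\mathbb R^p$ is therefore orthogonal to all the corresponding vectors $S\psi_j$. By Lemma 2 and (11),
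$$\lambda_{\min}(\mathbf K)\le x^\top\mathbf Kx\le\sum_{J>J_p}MJ^{-a}\sup_{f\in E_J,\ \|f\|\le1}\|Sf\|_{\ell_2}^2\le CpT_p.$$
Together with (5), these bounds yield
$$\mathbb E\|\widehat\Gamma-\widetilde\Gamma\|_{\mathcal L}^2\le C(n^{-1}+T_p^2).\tag{15}$$
The first assertion follows from (13)–(15) and Lemma 5(i).

**Eigenvalues.** Let $W=\widetilde\Gamma-\Gamma$. Let $(\widetilde\lambda,\widetilde\psi)$ be the $\ell$-th eigenpair of $\widetilde\Gamma$, with $\langle\widetilde\psi,\psi_\ell\rangle\ge0$. The identity $(\widetilde\lambda-\lambda_\ell)\langle\widetilde\psi,\psi_\ell\rangle=\langle\widetilde\psi,W\psi_\ell\rangle$ and Lemma 5(i) imply
$$\big|\widetilde\lambda-\lambda_\ell-\langle W\psi_\ell,\psi_\ell\rangle\big|\le2\|W\|_{\mathcal L}\|\widetilde\psi-\psi_\ell\|\le C\|W\|_{\mathcal L}^2\lesssim p^{-r}+T_p.$$
Since $A\psi_\ell=\lambda_\ell(I_pS\psi_\ell-\psi_\ell)$, the bounds (5) and (13) give $|\langle W\psi_\ell,\psi_\ell\rangle|\lesssim p^{-r}+T_p$. We conclude with (15), Weyl's inequality and $\lambda_\ell\ge M^{-1}\ell^{-a-1}$. ∎

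### A.4 Proofs of Section 5

**Proof of Theorem 5.** Let $K_J(s,t)=\sum_{J\le j<2J}\lambda_j\psi_j(s)\psi_j(t)$ and $N=J^\omega$. By Lemma 2, $K_J(\cdot,t)$ is an element of $E_J$ of norm at most $CJ^{\tau/2-a}$. Applying Lemma 2 to this element, and using $\chi=2r\omega+\tau$, we get
$$\|K_J(\cdot,t)\|_\infty\le CN^{-\alpha^*},\qquad|K_J(\cdot,t)|_r\le CN^{r-\alpha^*}.$$
Lemma 1(ii) then gives $|K_J(\cdot,t)|_\alpha\le CN^{\alpha-\alpha^*}$ for $0<\alpha\le r$. This is summable over $J$ when $\alpha<\alpha^*$.

For the endpoint, choose an integer $k$ and exponents $k<\alpha_1<\alpha^*<\alpha_2<\min(k+1,r)$. The increment of $\partial_s^kK_J(\cdot,t)$ over a distance $y$ is at most
$$Cy^{\alpha^*-k}\min\{(Ny)^{\alpha_1-\alpha^*},(Ny)^{\alpha_2-\alpha^*}\}.$$
As $N$ runs through a geometric sequence, the sum over $J$ is $O(y^{\alpha^*-k})$. This proves the first assertion.

For the second, let $N'=\lceil J^\omega\rceil$, $q=\lfloor J^\tau\rfloor$ and $H=\{6m+1:N'\le m<N'+q\}$. Then $H\subset(6N',12N')$, and $(J,H)$ is admissible. Proposition 1 provides two kernels in $\mathcal K$ whose difference is $J^{-a}h(s)h(t)/48$.

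For $j\in H$ we have $e_j(1/3)=e_j(2/3)=\sqrt{3/2}$. In particular $h(2/3)\ge\sqrt q$. Fix an integer $k\ge\alpha/2$ and put $y=1/(12N')$. The central difference of order $2k$ and step $y$ multiplies $e_j$ by $(-4\sin^2(\pi jy/2))^k$. On $H$, these factors have the same sign and modulus at least one.

The central difference of $h$ at $1/3$ thus has modulus at least $\sqrt q$. By Taylor's formula, it is at most $Cy^\alpha|h|_\alpha$. Consequently
$$J^{-a}\,h(2/3)\,|h|_\alpha\ge cJ^{-a+\tau+\omega\alpha}=cJ^{\omega(\alpha-\alpha^*)}\longrightarrow\infty.$$
Only points within distance $ky\to0$ of $(1/3,2/3)$ were used. ∎

**Proof of Corollary 6.** Condition (4) holds with $\kappa=1$ for every integer $r$, with a constant depending on $r$. As $r\to\infty$, we have $\tau=\omega=\rho\to1$, $\alpha^*\to\gamma$ and $\beta\to\gamma+1$. Theorem 4 with $r$ large gives the second assertion.

For the first, take $r>\gamma+2$ and $N=J^\omega$. By Lemmas 1 and 2, unit vectors of $E_J$ satisfy $\|f^{(k)}\|_\infty\le CJ^{\tau/2}N^k$ for $k<r$. Equivalently, $\sum_{J\le j<2J}\psi_j^{(k)}(t)^2\le CJ^\tau N^{2k}$. By the Cauchy–Schwarz inequality, every partial derivative of $K_J$ of total order $k$ is $O(N^{k-\alpha^*})$. Hence $\sum_JK_J$ converges in the $\alpha$-Hölder space of $[0,1]^2$ for every $\alpha<\alpha^*$. It remains to let $r\to\infty$.

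For the third, choose $J\in(p/2,p]$ and $H=\{2p+\ell,2p+\ell+1\}$. This pair is admissible for $(r,\kappa,\varsigma)=(1,1,0)$, and $Sh=Sg$. The proof of Proposition 2, with $b=J^{-a}/48$, gives the bound $cp^{-2a}$. In the two operators compared there, and in those used for the term $n^{-1}$, each $\psi_j$ lies in $V_{6j}$ and is bounded by an absolute constant. By (7), $\|\psi_j^{(k)}\|_\infty\le C(6\pi j)^k$. All four operators therefore belong to the class. ∎

### A.5 Technical lemmas

**Lemma 1 (Interpolation inequalities).** *Let $|f|_r<\infty$.*

*(i) For every interval $I\subset[0,1]$ of length $w$,*
$$\sup_If^2\le C\Big(w^{-1}\int_If^2+w^{2r}|f|_r^2\Big).$$

*(ii) For $N\ge1$ and $0<\alpha\le r$, we have $|f|_\alpha\le CN^\alpha(\|f\|_\infty+N^{-r}|f|_r)$.*

*Proof.* Let $P$ be the Taylor polynomial of $f$ of degree $m=\lceil r\rceil-1$ at an endpoint of $I$. For $k\le m$, Taylor's formula and the equivalence of norms on polynomials give
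$$\sup_I|f^{(k)}-P^{(k)}|\le w^{r-k}|f|_r,\qquad\sup_I|P^{(k)}|^2\le Cw^{-2k-1}\int_IP^2.$$
The case $k=0$ proves (i).

Taking $w=1/N$ gives $\|f^{(k)}\|_\infty\le CN^kZ$, where $Z=\|f\|_\infty+N^{-r}|f|_r$. For $k=\lceil\alpha\rceil-1$, the increment of $f^{(k)}$ over a distance $y$ is then at most
$$CN^kZ\min\{1,(Ny)^{\min(1,r-k)}\}\le CN^kZ\,(Ny)^{\alpha-k}.$$
This proves (ii). ∎

**Lemma 2 (Sampling a block of eigenfunctions).** *Assume (4). Let $f\in E_J={\rm span}(\psi_j:J\le j<2J)$ with $\|f\|\le1$. Then*
$$|f|_r^2\le CJ^\chi,\qquad\|f\|_\infty^2\le CJ^\tau,\qquad\|I_pSf-f\|^2\le CD_p(J).$$
*If $J>J_p$, then also $\|Sf\|_{\ell_2}^2\le CpD_p(J)$. Finally, $\sum_{J\le j<2J}\psi_j(t)^2\le CJ^\tau$ for all $t$.*

*Proof.* The Cauchy–Schwarz inequality gives $|f|_r^2\le CJ^\chi$ and $\|f\|_\infty^2\le CJ^\nu$. Lemma 1(i) with $w=J^{-\rho}$ gives $\|f\|_\infty^2\le CJ^\rho$. The last assertion follows, since the sum is the supremum of $f(t)^2$ over the unit ball of $E_J$.

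If $J\le J_p$, then (5) gives $\|I_pSf-f\|^2\le Cp^{-2r}J^\chi=CD_p(J)$.

If $J>J_p$, put $Q=(J/J_p)^\rho\ge1$. Apply Lemma 1(i) on the non-overlapping intervals $[t_k,t_k+1/(pQ)]$, and sum. Since $p^{-2r}J^\chi=Q^{2r+1}$, we obtain
$$p^{-1}\|Sf\|_{\ell_2}^2\le C\big(Q+(pQ)^{-2r}J^\chi\big)=2CQ.$$
The left-hand side is also at most $\|f\|_\infty^2\le CJ^\nu$. It is thus at most $CD_p(J)$. The bound on $I_pSf-f$ follows from (5) and $D_p(J)\ge1$. ∎

**Lemma 3 (Rudin–Shapiro signs).** *There are signs $\zeta_k\in\{-1,1\}$ such that, for every finite interval $I$ of positive integers and all real numbers $c_k$,*
$$\Big\|\sum_{k\in I}c_k\zeta_ke_k\Big\|_\infty\le C|I|^{1/2}\Big(\max_{k\in I}|c_k|+\sum_{k,k+1\in I}|c_{k+1}-c_k|\Big).$$

*Proof.* Following [Rud59], let $P_0=\widetilde P_0=1$, $P_{i+1}=P_i+z^{2^i}\widetilde P_i$ and $\widetilde P_{i+1}=P_i-z^{2^i}\widetilde P_i$. On the unit circle, $|P_i|^2+|\widetilde P_i|^2=2^{i+1}$. Let $\zeta_k$ be the coefficient of $z^k$ in $P_i$ for large $i$.

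On each block $[m2^i,(m+1)2^i)$, the sequence $(\zeta_k)$ is the coefficient sequence of $\pm P_i$ or $\pm\widetilde P_i$. Every interval is a disjoint union of such blocks, with at most two of each length. Taking imaginary parts at $z=\exp(\mathrm i\pi t)$ proves the bound when $c_k\equiv1$. Summation by parts gives the general case. ∎

**Lemma 4 (Low-frequency perturbations).** *Let $\Gamma\in\mathcal K(M')$ have eigenvalues $(\mu_j)$, with $\psi_j=e_j$ for $j\le m$, where $m\ge\ell+1$. Let $W$ be self-adjoint, with range in $V_m$ and $\|W\|_{\mathcal L}\le m^{-a-r-2}/8$. Then $\Gamma+W\in\mathcal K(M_*)$, and*
$$d\big(\psi_\ell(\Gamma+W),e_\ell\big)\ge\tfrac12\big\|We_\ell-\langle We_\ell,e_\ell\rangle e_\ell\big\|.$$
*In particular, taking $m=\ell+1$ and $W=b\,g\otimes g$ with $0\le b\le b_0$, this distance is at least $b/4$. In that case also $\lambda_\ell(\Gamma+W)\ge\mu_\ell+b/2$.*

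*Proof.* Only the first $m$ eigenpairs change, and their eigenfunctions stay in $V_m$. By Lemma 5(i), the eigenvalues move by at most $m^{-a-1}/8$, so (3) holds. With suitable signs, the same lemma gives $\|\psi_j(\Gamma+W)-e_j\|\le m^{-r-1}$. By (7), these differences have bounded supremum norm and bounded seminorm $|\cdot|_r$. Thus (4) holds.

Let $(\lambda,\psi)$ be the $\ell$-th eigenpair of $\Gamma+W$. Since $\|\Gamma+W-\lambda\|_{\mathcal L}\le2$ and $(\Gamma+W-\lambda)\psi=0$, we have
$$\|(\Gamma+W-\lambda)e_\ell\|\le2\,d(\psi,e_\ell).$$
Projecting onto $e_\ell^\perp$ proves the stated inequality.

If $W=b\,g\otimes g$, then $We_\ell=\frac b2(e_\ell+e_{\ell+1})$. Moreover, $\lambda$ is the larger eigenvalue of $\Gamma+W$ on ${\rm span}(e_\ell,e_{\ell+1})$. It is therefore at least $\langle(\Gamma+W)e_\ell,e_\ell\rangle=\mu_\ell+b/2$. ∎

**Lemma 5 (Two classical tools).**

*(i) (Weyl's inequality and [Bos00, Lemma 4.3].) Let $\Gamma,\Gamma'$ be compact and positive semi-definite. Then $|\lambda_j(\Gamma)-\lambda_j(\Gamma')|\le\|\Gamma-\Gamma'\|_{\mathcal L}$ for all $j$. If $\lambda_j(\Gamma)$ is simple, then*
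$$d\big(\psi_j(\Gamma),\psi_j(\Gamma')\big)\le\frac{2\sqrt2\,\|\Gamma-\Gamma'\|_{\mathcal L}}{\min_{k\ne j}|\lambda_j(\Gamma)-\lambda_k(\Gamma)|}.$$

*(ii) ([Tsy09, Section 2.2 and Theorem 2.2].) Suppose that two laws of the observations have Kullback–Leibler divergence at most one, and that their parameters are at distance $s$ for some pseudometric. Then every estimator has mean squared error at least $cs^2$ under one of the two laws, where $c>0$ is universal.*
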